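# A Short Proof of the Sparsity of Oscillatory Patterns in Wave Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of a theorem of Demanet and Ying: a pattern $\sin(Ng(x))h(x)$, with $g,h$ smooth and $h$ supported in the unit square, is represented to accuracy $\epsilon$ in $L^2$ by its $O(\epsilon^{-1/M}N)$ largest wave atom coefficients, for every $M>0$. The original argument rests on the sparsity theory of Fourier integral operators. We use none of that theory. Instead we cut the pattern into patches, each of which is a modulated bump, and count the atoms near each bump. When $g$ has no critical points, a uniform grid and one lemma suffice. Patches of variable size then handle every smooth $g$, including the phases with critical points that the original statement allows but its proof does not reach.

**Keywords.** Wave Atoms, Texture, Nonlinear Approximation, Partition of Unity, Critical Points.

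## 1 Introduction

Wave atoms are wave packets whose wavelength is the square of their diameter. Demanet and Ying [4] introduced them as a fixed frame for oscillatory textures, and supported this choice with an approximation theorem: a pattern of frequency $N$, which takes about $N^2$ pixels to sample, needs only $O(N)$ atoms.

The intuition behind this count is simple, but the proof in [4] depends on a substantial result of microlocal analysis. In this paper we show that Taylor's formula and some counting can take its place.

### 1.1 The Sparsity Theorem

The patterns in question are

$$f(x)=\sin(Ng(x))\,h(x),\qquad x\in\mathbb R^2, \tag{1}$$

where $N\ge1$, the functions $g$ and $h$ are real-valued and $C^\infty$, and $h$ is supported in $[0,1]^2$. Nothing is assumed about the zeros of $\nabla g$. The following is Theorem 1.1 of [4].

**Theorem 1.1.** *Fix a frame of wave atoms (Definition 2.1), and let $f$ be as in (1). For each $M>0$ there is a constant $C_M$, depending only on $M$, $g$, $h$ and the frame, such that for all $N\ge 1$ and $0<\epsilon\le1$, the $C_M\,\epsilon^{-1/M}N$ coefficients of $f$ of largest modulus reconstruct $f$ with $L^2$ error at most $\epsilon$.*

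### 1.2 Strategy: Warping vs. Cutting

The proof in [4] proceeds by *warping*. It regards $g$ as the first component of a diffeomorphism, estimates the coefficients of the straightened pattern, and invokes the invariance of $\ell_p$ sparsity under diffeomorphisms. This last step carries the difficulty. For its proof, the reader of [4] is asked to adapt the curvelet analysis of Fourier integral operators in [1], using the almost-orthogonality theory of [3].

We proceed by *cutting*, on the basis of two observations:

- on a small enough patch, $e^{iNg}$ is a plane wave times a non-oscillating factor, so its coefficients can be bounded directly from the definition of wave atoms; and
- for $p\le1$, the $p$-th power of the $\ell_p$ norm is subadditive, so these bounds can simply be added.

There is no operator to analyze. The only oscillatory integral in the argument is the Fourier transform of a bump function.

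Cutting also covers more phases. A component of a diffeomorphism has nonvanishing gradient, so warping does not apply to concentric rings, $g(x)=|x-x_0|^2$, for example. With cutting, critical points only affect the size of the patches.

### 1.3 Organization

Section 2 reduces the theorem to an $\ell_p$ bound and estimates one patch. Section 3.1 adds up the patches when $g$ has no critical points, which completes the proof in the case treated in [4]. Section 3.2 handles arbitrary $g$. Variations and earlier work are discussed at the end.

## 2 Sparse Representation of One Patch

We write $A\lesssim B$ when $A\le CB$, and $A\sim B$ when $A\lesssim B\lesssim A$. Constants may depend on $g$, $h$, the frame and the exponents $p$ and $M$, but never on $N$, $\epsilon$, the atom or the patch. Multiplying $g$ by a cutoff equal to $1$ near $[0,1]^2$ does not change $f$, so we assume that $g$ is supported in $[-1,2]^2$.

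### 2.1 Wave Atom Frames

Let $\hat u(\omega)=\int e^{-ix\cdot\omega}u(x)\,dx$. Atoms are indexed by triples $\mu=(j,\mathbf m,\mathbf n)$, with $j\ge0$ an integer and $\mathbf m,\mathbf n\in\mathbb Z^2$, subject to

$$x_\mu=2^{-j}\mathbf n,\qquad \omega_\mu=\pi2^j\mathbf m,\qquad 1+|\omega_\mu|\sim4^j. \tag{2}$$

This is the indexing of [4], with the coarse-scale atoms included. There are $O(4^j)$ values of $\mathbf m$ at scale $j$. Each triple may label a bounded number of atoms.

**Definition 2.1.** *A frame $\{\varphi_\mu\}$ of $L^2(\mathbb R^2)$, indexed as in (2), is a frame of wave atoms if for every $M>0$,*

$$|\varphi_\mu(x)|\lesssim 2^j(1+2^j|x-x_\mu|)^{-M}, \tag{3}$$

$$|\hat\varphi_\mu(\omega)|\lesssim 2^{-j}\sum_\pm(1+2^{-j}|\omega\pm\omega_\mu|)^{-M}. \tag{4}$$

Put $c_\mu=\langle f,\varphi_\mu\rangle$. The reconstruction from a set $\Lambda$ of indices is $f_\Lambda=\sum_{\mu\in\Lambda}c_\mu\tilde\varphi_\mu$, where $\{\tilde\varphi_\mu\}$ is the canonical dual frame. For the tight frames of [4], $\tilde\varphi_\mu=\varphi_\mu$. Since frame synthesis is bounded,

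$$\|f-f_\Lambda\|_2^2\lesssim\sum_{\mu\notin\Lambda}|c_\mu|^2. \tag{5}$$

### 2.2 Reduction to an $\ell_p$ Bound

From now on $0<p\le1$ and $\theta=1-p/2$, so that $1/2\le\theta<1$. Theorem 1.1 follows once we show that, for every such $p$,

$$\sum_\mu|c_\mu|^p\lesssim N^{\theta}. \tag{6}$$

Indeed, let $\Lambda=\{\mu:|c_\mu|>\delta N^{-1/2}\}$. Then (6) gives

$$\#\Lambda\lesssim\delta^{-p}N,\qquad \sum_{\mu\notin\Lambda}|c_\mu|^2\le(\delta N^{-1/2})^{2-p}\sum_\mu|c_\mu|^p\lesssim\delta^{2-p}.$$

Take $\delta$ to be a small constant times $\epsilon^{2/(2-p)}$. By (5), keeping $\Lambda$ or any larger set gives error at most $\epsilon$. Moreover $\#\Lambda\lesssim\epsilon^{-2p/(2-p)}N$, and $2p/(2-p)\le1/M$ for small $p$.

### 2.3 One Patch: Heuristics

Consider a bump of unit height and width $1/\lambda$, modulated at a frequency $\xi$ with $|\xi|\lesssim\lambda^2$. Its spectrum fills a disc of radius $\lambda$ around $\xi$, in which the typical frequency has size $\sigma=\lambda+|\xi|$.

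Wave atoms of frequency $\sigma$ have width $1/\sqrt\sigma\gtrsim1/\lambda$, so only $O(1)$ positions matter. Their frequency tiles have area $\sigma$, so about $\lambda^2/\sigma$ wave vectors matter. Each coefficient is at most the height of the atom times the mass of the bump. We therefore expect *$\lambda^2/\sigma$ coefficients of size $\sqrt\sigma/\lambda^2$*. The next lemma proves the corresponding upper bound.

### 2.4 One Patch: Proof

A *window of center $y$ and width $r$* is a smooth function $\chi$ supported in the disc $|x-y|\le4r$, with $|\partial^\alpha\chi|\le C_\alpha r^{-|\alpha|}$ for every multi-index $\alpha$. For all the windows we use, the $C_\alpha$ depend on $\alpha$ alone.

**Lemma 2.2.** *Let $\chi$ be a window of center $y$ and width $1/\lambda$, where $\lambda\ge1$ and*

$$N|\nabla g(y)|+N|\nabla^2g(y)|+N^{2/3}\lesssim\lambda^2. \tag{7}$$

*Put $\sigma=\lambda+N|\nabla g(y)|$. Then*

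$$\sum_\mu|\langle\chi f,\varphi_\mu\rangle|^p\;\lesssim\;\frac{\lambda^2}{\sigma}\Big(\frac{\sqrt\sigma}{\lambda^2}\Big)^p=\lambda^{-2}\Big(\frac{\lambda^4}{\sigma}\Big)^\theta .$$

*Proof.* The hypothesis is unchanged when $g$ is replaced by $-g$, so it suffices to treat $u=\chi h\,e^{iNg}$ in place of $\chi f$. Let $\xi=N\nabla g(y)$, and let $B$ be the disc $|x-y|\le4/\lambda$. Note that $\sigma\lesssim\lambda^2$.

*Step 1: the patch is a modulated bump.* The function

$$\Phi(z)=Ng(y+z/\lambda)-Ng(y)-\xi\cdot z/\lambda$$

vanishes at $0$ together with its gradient. By (7), its Hessian at $0$ is $O(1)$, and its derivatives of order $k\ge3$ are $O(N\lambda^{-k})=O(1)$ everywhere. By Taylor's formula, every derivative of $\Phi$ is $O(1)$ on $|z|\le4$. The same then holds for

$$a(z)=(\chi h)(y+z/\lambda)\,e^{i\Phi(z)},$$

which is supported in that disc. Hence $\hat a$ decays rapidly, with uniform constants. Since $|\hat u(\omega)|=\lambda^{-2}|\hat a((\omega-\xi)/\lambda)|$, we obtain

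$$\|u\|_1\lesssim\lambda^{-2},\qquad|\hat u(\omega)|\lesssim\lambda^{-2}(1+|\omega-\xi|/\lambda)^{-M}. \tag{8}$$

*Step 2: distant atoms have small coefficients.* Measure the distance from the atom $\mu$ to the patch by

$$d_\mu=1+\max(s,t),\qquad s=2^j\operatorname{dist}(x_\mu,B),\qquad t=\min_\pm\big(|\omega_\mu\pm\xi|/\lambda\big)^{1/2}.$$

By (2), $4^j\lesssim1+|\xi|+\lambda t^2\le\sigma(1+t^2)$, so

$$2^j\lesssim\sqrt\sigma\,(1+t)\lesssim\lambda(1+t). \tag{9}$$

In space, (3) and (8) give

$$|\langle u,\varphi_\mu\rangle|\le\|u\|_1\sup_B|\varphi_\mu|\lesssim\lambda^{-2}2^j(1+s)^{-M}.$$

In frequency, we use $|\langle u,\varphi_\mu\rangle|\le\int|\hat u||\hat\varphi_\mu|$ and split the integral in two.

- Where $|\omega-\xi|\ge\lambda t^2/2$, we have $|\hat u|\lesssim\lambda^{-2}(1+t)^{-M}$, while $\|\hat\varphi_\mu\|_1\lesssim2^j$.
- Elsewhere, $|\hat u|\lesssim\lambda^{-2}$, and $|\omega\pm\omega_\mu|\ge\lambda t^2/2$ for both signs. By (4), the integral of $|\hat\varphi_\mu|$ over this region is $\lesssim2^j(1+2^{-j}\lambda t^2)^{-M}$. By (9), this is $\lesssim2^j(1+t)^{-M}$.

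Both parts are $\lesssim\lambda^{-2}2^j(1+t)^{-M}$. Taking the better of the space and frequency bounds, and using (9) once more, we get for every $M$

$$|\langle u,\varphi_\mu\rangle|\lesssim\frac{\sqrt\sigma}{\lambda^2}\,d_\mu^{\,1-M}. \tag{10}$$

*Step 3: few atoms are close.* We claim that for $R\ge1$,

$$\#\{\mu:d_\mu\le R\}\lesssim R^6\lambda^2/\sigma. \tag{11}$$

Suppose $d_\mu\le R$. By (9), $|\mathbf n-2^jy|\le R+4\cdot2^j/\lambda\lesssim R$, which leaves $O(R^2)$ values of $\mathbf n$ for each pair $(j,\mathbf m)$. To count these pairs, recall that $\omega_\mu$ lies within $\lambda R^2$ of $\xi$ or $-\xi$.

- If $|\xi|\ge2\lambda R^2$, then $4^j\sim|\xi|\sim\sigma$. This leaves $O(1)$ scales. At each of them the $\omega_\mu$ lie on a lattice of step $\sim\sqrt\sigma\lesssim\lambda$, so there are $O(R^4\lambda^2/\sigma)$ pairs.
- If $|\xi|<2\lambda R^2$, then $4^j\lesssim\lambda R^2$. Summing $O(4^j)$ over these scales gives $O(\lambda R^2)$ pairs. This is again $O(R^4\lambda^2/\sigma)$, because now $\sigma\le3\lambda R^2$.

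This proves (11). Summing over dyadic ranges of $d_\mu$ gives $\sum_\mu d_\mu^{-7}\lesssim\lambda^2/\sigma$. The lemma follows from (10) with $(M-1)p\ge7$. □

## 3 Sparse Representation of the Whole Pattern

If finitely many windows $\chi_k$ add up to $1$ on the support of $h$, then, since $p\le1$,

$$\sum_\mu|c_\mu|^p\le\sum_k\sum_\mu|\langle\chi_kf,\varphi_\mu\rangle|^p. \tag{12}$$

It remains to choose the windows.

### 3.1 Adding the Patches: No Critical Points

Suppose that $\nabla g\ne0$ on the support of $h$. Fix a smooth $\chi$ supported in $[-1,1]^2$ whose integer translates add up to $1$, and put

$$\lambda=\sqrt N,\qquad\chi_k(x)=\chi(\lambda x-k),\qquad k\in\mathbb Z^2.$$

Only $O(N)$ of the $\chi_k$ have a support that meets the support of $h$. Each of these is a window of width $1/\lambda$, whose center $y$ we take in the intersection. Then (7) holds, and $\sigma\ge N|\nabla g(y)|\gtrsim N$. By Lemma 2.2, each patch contributes $O(N^{\theta-1})$ to (12). This proves (6), and hence Theorem 1.1, for such $g$.

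### 3.2 Adding the Patches: General Phases

Where $g$ is nearly flat, the pattern oscillates slowly and the patches should be larger. We will make them essentially as large as (7) permits. This takes two known facts of real analysis, which we prove for completeness. The first supplies windows of variable width.

**Lemma 3.1.** *Let $r:\mathbb R^2\to(0,1]$ be Lipschitz with constant at most $1/8$. There are finitely many disjoint open discs $D_k$, with centers $y_k\in[0,1]^2$ and radii $r_k=r(y_k)$, and windows $\chi_k$ of center $y_k$ and width $r_k$, such that $\sum_k\chi_k=1$ on $[0,1]^2$. The constants $C_\alpha$ of these windows do not depend on $r$.*

*Proof.* Take a maximal disjoint family of such discs. It is finite, because $r$ is bounded below on the square. By maximality, each $x\in[0,1]^2$ satisfies, for some $k$,

$$|x-y_k|<r(x)+r_k\le2r_k+|x-y_k|/8.$$

Hence the concentric dilates $3D_k$ cover the square.

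If $4D_i$ meets $4D_k$, then $|r_i-r_k|\le(r_i+r_k)/2$. Thus $r_k/3\le r_i\le3r_k$ and $D_i\subset19D_k$. Comparing areas, there are at most $57^2$ such $i$ for each $k$.

Fix a smooth $b$ equal to $1$ on $|z|\le3$ and supported in $|z|<4$. Put

$$b_k(x)=b\big((x-y_k)/r_k\big),\qquad\chi_k=b_k\prod_{i<k}(1-b_i).$$

Then $\sum_k\chi_k=1-\prod_k(1-b_k)$, which equals $1$ on the square. On $4D_k$, boundedly many factors of $\chi_k$ differ from $1$, and they all have width comparable to $r_k$. So $\chi_k$ is a window. □

The second fact controls the cost of critical points, however degenerate or numerous they are.

**Lemma 3.2.** *Let $v\in C^2(\mathbb R)$ be real-valued and supported in $[-1,2]$, and let $1/2\le\theta<1$. Then*

$$\int_{\{v'\ne0\}}\Big(\frac{|v'|^2}{|v|}\Big)^\theta dx\le\frac{6}{1-\theta}\,\|v''\|_\infty^\theta.$$

*Proof.* Let $J$ be a component interval of $\{v'\neq0\}$. Since $v'$ vanishes at its endpoints, $|v'|\le\beta:=\|v''\|_\infty|J|$ on $J$. So $v$ maps $J$ monotonically onto an interval of length at most $\beta|J|$. Substituting $w=v(x)$,

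$$\int_J\frac{|v'|^{2\theta}}{|v|^\theta}\,dx\le\beta^{2\theta-1}\int_{v(J)}\frac{dw}{|w|^\theta}\le\frac{2}{1-\theta}\,\beta^{2\theta-1}(\beta|J|)^{1-\theta}=\frac{2}{1-\theta}\,\|v''\|_\infty^\theta\,|J|.$$

The lengths $|J|$ add up to at most $3$. □

*Proof of Theorem 1.1.* By Section 2.2, we need to prove (6). Let $L$ be a Lipschitz constant for $|\nabla g|+|\nabla^2g|$, and fix $K\ge1$ with $K^{3/2}\ge4L$. Define

$$\lambda(x)=\big(N|\nabla g(x)|+N|\nabla^2g(x)|+KN^{2/3}\big)^{1/2},\qquad\sigma(x)=\lambda(x)+N|\nabla g(x)|.$$

The function $\lambda^2$ is Lipschitz with constant $NL$. On $w\ge KN^{2/3}$, the map $w\mapsto w^{-1/2}$ is Lipschitz with constant $1/(2K^{3/2}N)$. Hence Lemma 3.1 applies to $r=1/\lambda$. Each resulting window satisfies (7) with $\lambda=\lambda(y_k)$.

For $x\in D_k$ we have $\lambda(x)\sim\lambda(y_k)$, because $|r(x)-r_k|\le r_k/8$. We also have $\sigma(x)\lesssim\sigma(y_k)$, because Taylor's formula gives

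$$N|\nabla g(x)-\nabla g(y_k)|\lesssim N|\nabla^2g(y_k)|\,r_k+Nr_k^2\lesssim\lambda(y_k).$$

The discs $D_k$ are disjoint, lie in $[-1,2]^2$, and have area $\pi\lambda(y_k)^{-2}$. So (12) and Lemma 2.2 yield

$$\sum_\mu|c_\mu|^p\lesssim\sum_k|D_k|\Big(\frac{\lambda(y_k)^4}{\sigma(y_k)}\Big)^\theta\lesssim\int_{[-1,2]^2}\Big(\frac{\lambda(x)^4}{\sigma(x)}\Big)^\theta dx. \tag{13}$$

Finally,

$$\frac{\lambda^4}{\sigma}\lesssim\frac{N^2|\nabla g|^2+N^2|\nabla^2g|^2+N^{4/3}}{N|\nabla g|+N^{1/3}}\lesssim N\Big(1+\sum_{i,l=1}^2\frac{|\partial_i\partial_lg|^2}{|\partial_lg|}\Big),$$

where a quotient in the last sum is read as $0$ when its numerator vanishes. Apply Lemma 3.2 to $v=\partial_lg$ on each line parallel to the $x_i$-axis, and integrate in the other variable. This shows that the $\theta$-th power of each quotient has a finite integral, which does not involve $N$. The right-hand side of (13) is therefore $O(N^\theta)$, which is (6). □

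### 3.3 Variations

Two variants considered in [4] are covered by the same argument.

- *The orthonormal basis.* Its elements obey (4) with four bumps, centered at the reflections of $\omega_\mu$ in the coordinate axes. In Lemma 2.2, define $t$ from the distance between $\xi$ and the nearest of the four. In Step 3, $\omega_\mu$ then lies in one of four discs instead of two, and nothing else changes.

- *Rougher amplitudes.* Suppose that $\nabla g\ne0$ on $[0,1]^2$. Section 3.1 uses the smoothness of $h$ only in Step 1 of Lemma 2.2, with $\lambda=\sqrt N$. So $h$ may depend on $N$, provided it is supported in $[0,1]^2$ and $|\partial^\alpha h|\le C_\alpha N^{|\alpha|/2}$. For such $g$, this includes model (6) of [4].

### 3.4 Related work

Theorem 1.1, and the plan of deducing it from the bound (6), are due to Demanet and Ying [4]. The thresholding argument of Section 2.2 is standard; see [9, Chapter 9]. The picture of a grid of step $N^{-1/2}$ with one wave vector per cell is the heuristic of [4, Section 2.2], and our Section 3.1 turns that picture into a proof.

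The closest argument we know is in the same authors' work on scattering [5]. There, windows and the subadditivity (12) are used to bound the wave atom coefficients of Helmholtz boundary kernels. That proof uses a new dyadic partition at each scale $j$, stationary phase estimates, and a count of near-critical squares based on the geometry of the scatterer. Here a single partition serves all scales.

Lemma 2.2 is an elementary relative of the almost-orthogonality estimates for molecules in [1, 3]. The use of parabolically scaled packets to linearize a phase goes back to Córdoba and Fefferman [2].

Lemma 3.1 is the usual Whitney-type partition for a slowly varying length scale [8, Section 1.4]. Building that scale from the derivatives of the function under study is in the spirit of Fefferman and Phong [6]. Up to the value of the constant, Lemma 3.2 is a special case of the results of Ghisi and Gobbino on roots of smooth functions [7], whose proof also splits the line into intervals of monotonicity.

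## 4 Discussion

The sparsity of oscillatory patterns follows from the localization bounds (3) and (4) and the spacing (2) of the atoms. Invariance of sparsity under diffeomorphisms is a result of independent interest, which we neither use nor reprove.

The proof also shows where the parabolic scaling enters. Away from critical points, the phase can be linearized on patches of width $N^{-1/2}$, and atoms of frequency $N$ have exactly this width. Each patch then costs $\lambda^2/\sigma\sim1$ atoms. Near a critical point the two widths may differ, and a patch may cost many atoms. Lemma 3.2 shows that such patches are too rare to affect the bound.
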